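# Degree Sequence Reconstruction from Joint Statistics of Subgraph Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A trace of an unknown $n$-vertex graph is the unlabeled subgraph that remains after independent vertex deletions. Gandikota, Grootveld and Yang recover the degree sequence from $\exp\{\tilde O(n^{1/3})\}$ traces in exponential time, or with $\exp\{\tilde O(n^{1/2})\}$ traces and time. We give one algorithm that improves on both results. On every graph, its trace complexity and its runtime are both $\exp\{\tilde O(n^{1/3})\}$. Without being told anything about the graph, it needs only $\exp\{\tilde O(n^{1/5})\}$ traces and time on graphs of bounded degeneracy, such as planar graphs, and on graphs with codegrees at most $n^{3/5}$. Its exponent is below $1/3$ whenever a fixed bipartite subgraph is excluded, and is at most $1/4$ on dense graphs with optimal spectral expansion. The gain comes from estimating elementary symmetric polynomials in many vertex degrees at once and then applying Newton's identities. Joint information is necessary for this gain: we exhibit graphs on which our algorithm uses $\exp\{\tilde O(n^{1/4})\}$ traces, while sampling one degree per trace requires $\exp\{\tilde\Omega(n^{1/3})\}$.

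## 1 Introduction

The reconstruction problem of Kelly and Ulam asks what can be learned about a graph from its unlabeled induced subgraphs. The degree sequence is a basic test case. Groenland, Johnston, Scott and Tan [GJST] proved that it is determined by the multiset of induced subgraphs on $\ell$ vertices once $\ell\ge\sqrt{2n\log(2n)}$.

A statistical relative is *trace reconstruction*, in which a binary string is to be recovered from random subsequences. De, O'Donnell and Servedio [DOS17] and Nazarov and Peres [NP17] showed that algorithms using only the means of single bits have trace complexity $\exp\{\Theta(n^{1/3})\}$. Progress beyond this came from joint statistics of several bits. Chase [Cha21] obtained $\exp\{\tilde O(n^{1/5})\}$, and Burudgunte, Valiant and Wang [BVW26] obtained a quasipolynomial bound.

McGregor and Sengupta [MS22] introduced the version for graphs, where a trace is a random induced subgraph. They showed that recovering an arbitrary graph takes exponentially many traces, which makes it natural to aim for graph parameters instead. Approximate estimation from a sampled subgraph has been studied for degree counts [Fra80, ZKS15] and for subgraph counts [KW18].

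The closest work to ours is by Gandikota, Grootveld and Yang [GGY26], who gave two methods for recovering the degree sequence exactly. The first [GGY26, Theorem 4.1] keeps at most one degree from each trace and applies a result on binomial mixtures [KMMP21, KMMP20]. It uses $\exp\{O(n^{1/3}\log^{2/3}n)\}$ traces and decodes by exhaustive search. The second [GGY26, Theorem 5.6] estimates moments of the degrees and uses $\exp\{\tilde O(n^{1/2})\}$ traces and time. They left open whether the first bound can be achieved in sub-exponential time, and whether joint information can reduce the number of traces. We answer the first question for all graphs and the second for a wide range of graphs.

### 1.1 Our Results

Our bound depends on how much the neighborhoods of $k$ vertices can overlap. For an integer $k\ge1$ and a centering constant $\gamma\in\Gamma:=\{0,\frac1n,\dots,1\}$, define

$$
W_{k,\gamma}(G):=\max_{U\subseteq V(G),\ |U|\le k}\ \sum_{w\in V(G)}\big(|N(w)\cap U|-\gamma|U|\big)^2, \tag{1}
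$$

$$
\Lambda(G):=\min_{k\ge1,\ \gamma\in\Gamma}\left\{k\log n+\left(\frac{W_{k,\gamma}(G)}{k^2}\right)^{1/3}\log^{2/3}n\right\}. \tag{2}
$$

**Main Theorem** (Theorem 4.5). *Fix the retention probability $q$. There is an algorithm which, given $n$, $q$, $\delta$ and subgraph traces of any $n$-vertex graph $G$, recovers the degree sequence with probability at least $1-\delta$, using $\exp\{O(\Lambda(G))\}\log(1/\delta)$ traces and time.*

Corollary 4.7 evaluates this bound. The table lists the logarithm of the cost, up to factors polylogarithmic in $n$.

| Graphs | Traces | Time |
|---|---|---|
| All graphs, [GGY26, Theorem 4.1] | $n^{1/3}$ | $n$ |
| All graphs, [GGY26, Theorem 5.6] | $n^{1/2}$ | $n^{1/2}$ |
| **This work:** all graphs | $n^{1/3}$ | $n^{1/3}$ |
| Forests, planar graphs, bounded degeneracy | $n^{1/5}$ | $n^{1/5}$ |
| Codegrees at most $n^{3/5}$ | $n^{1/5}$ | $n^{1/5}$ |
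| No $K_{s,s}$ subgraph, $s$ fixed | $n^{\max\{\frac15,\frac13-\frac{2}{3s}\}}$ | same |
| At most $m$ edges | $m^{1/4}$ | same |
| $\Vert A-\gamma J\Vert\le\lambda$ for some $\gamma\in\Gamma$ | $\lambda^{1/2}$ | same |

Here $A$ is the adjacency matrix, $J$ is the all-ones matrix, and the norm is the spectral norm. We do not lower the worst-case exponent $1/3$ for the number of traces over all graphs. In that generality the improvement is in the runtime.

**Arbitrary Graphs.** We first give an explicit polynomial-time decoder that recovers the polynomial $P_G(z)=\sum_v z^{\deg v}$ from approximate values on a short arc of the unit circle. This yields the third row of the table using only the degrees in each trace (Theorem 3.3). The use of short arcs goes back to Borwein and Erdélyi [BE97], and the single-vertex estimator follows [DOS17, NP17, KMMP21]. For strings, efficient decoding is known through linear programming [HMPW08, DOS17]. Our decoder extracts one coefficient at a time, as the moment decoder of [GGY26] does.

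**Joint Statistics.** The main new step lengthens the arc. A vertex of degree $\Delta$ can be read at angle $\theta$ with second moment $\exp\{O(\theta^2\Delta)\}$. We instead read $k$ vertices at angle $\theta/k$. If their neighborhoods are disjoint, this costs only $\exp\{O(k+\theta^2\Delta/k)\}$. Summing over vertex sets estimates the elementary symmetric polynomials of the numbers $e^{i\theta\deg(v)/k}$. Newton's identities then give their $k$th power sum, which is $P_G(e^{i\theta})$. When neighborhoods intersect, we correct for the intersections using the edges visible in the trace.

Symmetric polynomials have long been used to handle unlabeled measurements [Kam92]. Narayanan [Nar21] passes from power sums to elementary symmetric polynomials in population recovery. We use the opposite direction, in order to reduce variance.

Section 2 fixes the model and records two elementary tools. Section 3 treats arbitrary graphs. Section 4 proves the main theorem, derives its consequences, and compares it with single-vertex sampling. Section 5 lists open problems.

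## 2 Preliminaries

Graphs are finite and simple. The number of vertices $n\ge3$ and the retention probability $q=1-p\in(0,1)$ are known, and $\delta\in(0,\frac12]$. Logarithms are natural, $i=\sqrt{-1}$, and $\lceil x\rfloor$ is the integer nearest to $x$. Implied constants are absolute up to and including Theorem 4.3. After that they may depend on $q$. Runtime counts arithmetic operations on real numbers, including evaluations of elementary functions.

### 2.1 Traces and the Degree Polynomial

Let $(Z_v)_{v\in V(G)}$ be independent Bernoulli$(q)$ variables. A *subgraph trace* is the isomorphism class of the graph $H$ induced on $\{v:Z_v=1\}$. The corresponding *degree-sequence trace* is $t=(t_0,\dots,t_{n-1})$, where $t_\ell$ counts the vertices of degree $\ell$ in $H$.

We wish to recover $d_G=(d_0,\dots,d_{n-1})$, where $d_\ell$ counts the vertices of degree $\ell$ in $G$. These are the coefficients of the *degree polynomial*

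$$
P_G(z):=\sum_{v\in V(G)}z^{\deg v}=\sum_{\ell=0}^{n-1}d_\ell z^\ell .
$$

### 2.2 Unbiased Estimation

For real $\alpha$, put $\psi(\alpha):=(e^{i\alpha}-p)/q$.

**Lemma 2.1.** *If $Z\sim\mathrm{Bernoulli}(q)$, then $\mathbb E\,\psi(\alpha)^Z=e^{i\alpha}$ and $\mathbb E\,|\psi(\alpha)^Z|^2\le\exp\{p\alpha^2/q\}$.*

*Proof.* The mean is $p+q\psi(\alpha)=e^{i\alpha}$. Since $|e^{i\alpha}-p|^2=q^2+2p(1-\cos\alpha)$, the second moment is

$$
p+q|\psi(\alpha)|^2=1+\frac{2p}{q}(1-\cos\alpha)\le1+\frac{p\alpha^2}{q}. \qquad\square
$$

We also use the standard median-of-means estimator, applied to real and imaginary parts.

**Lemma 2.2.** *Let $Y$ be a complex random variable with $\mathbb E|Y|^2\le M$. From $O((1+M/\eta^2)\log(1/\delta))$ independent copies of $Y$, one can compute in linear time a number that is within $\eta$ of $\mathbb EY$ with probability at least $1-\delta$.*

## 3 Degree Sequence Reconstruction: Arbitrary Graphs

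We begin with the case $k=1$, which introduces the decoder used throughout. The decoder needs a polynomial that equals $1$ at the origin and is small on the unit circle outside a short arc.

**Lemma 3.1.** *For $a\in(0,1]$ there is an explicit polynomial $F$ of degree $O(a^{-4}\log n)$ with $F(0)=1$ such that*

$$
|F(e^{i\theta})|\le\frac1{8n}\quad\text{for }a\le|\theta|\le\pi,\qquad |F(e^{i\theta})|\le(8n)^{19/a}\quad\text{for all }\theta .
$$

*Proof.* On $[-\pi,\pi]$, the function $T(\theta)=\frac{2\pi}{a}\max\{0,1-|\theta|/a\}$ has the absolutely convergent Fourier series

$$
T(\theta)=1+2\sum_{j\ge1}c_j\cos j\theta,\qquad c_j=\left(\frac{\sin(ja/2)}{ja/2}\right)^2\in\left[0,\frac4{j^2a^2}\right].
$$

Let $D=\lceil32/a^2\rceil$ and $K(z)=2\sum_{j=1}^Dc_jz^j$. On the unit circle, $|K|\le T(0)=2\pi/a$. The omitted terms satisfy $2\sum_{j>D}c_j\le8/(a^2D)\le\frac14$. Since $T$ vanishes for $a\le|\theta|\le\pi$, we have $\operatorname{Re}K(e^{i\theta})\le-\frac34$ there.

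Take $\varepsilon=a^2/(8\pi^2)$. For $a\le|\theta|\le\pi$,

$$
|1+\varepsilon K(e^{i\theta})|^2\le1-\frac32\varepsilon+\frac{4\pi^2\varepsilon^2}{a^2}=1-\varepsilon .
$$

Set $F=(1+\varepsilon K)^s$, where $s=\lceil2\varepsilon^{-1}\log(8n)\rceil\le3\varepsilon^{-1}\log(8n)$. Then $F(0)=1$ and $\deg F\le sD$. Off the arc, $|F|\le e^{-\varepsilon s/2}\le1/(8n)$. On the whole circle, $|F|\le e^{2\pi\varepsilon s/a}\le(8n)^{19/a}$. $\square$

With this $F$, define

$$
N:=n+\deg F,\qquad\Omega_a:=\{e^{i\theta}:|\theta|\le a,\ e^{iN\theta}=1\},\qquad\eta_a:=\tfrac18(8n)^{-19/a}.
$$

> **Algorithm 1** (Arc2Degree). The input is a number $\widehat P(\omega)$ for each $\omega\in\Omega_a$. For $s=0,\dots,n-1$, set
> $$\hat d_s\leftarrow\left\lceil\operatorname{Re}\frac1N\sum_{\omega\in\Omega_a}F(\omega)\,\omega^{-s}\Big(\widehat P(\omega)-\sum_{\ell<s}\hat d_\ell\,\omega^\ell\Big)\right\rfloor .$$
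> Return $(\hat d_0,\dots,\hat d_{n-1})$.

**Proposition 3.2.** *Algorithm 1 runs in time $\mathrm{poly}(n,1/a)$. If $|\widehat P(\omega)-P_G(\omega)|\le\eta_a$ for all $\omega\in\Omega_a$, then it returns $d_G$.*

*Proof.* The runtime follows from $N=O(n+a^{-4}\log n)$. Suppose inductively that $\hat d_\ell=d_\ell$ for $\ell<s$, and let

$$
R_s(z):=z^{-s}\Big(P_G(z)-\sum_{\ell<s}d_\ell z^\ell\Big)=\sum_{\ell\ge s}d_\ell z^{\ell-s}.
$$

The polynomial $FR_s$ has degree less than $N$ and constant term $d_s$. Therefore

$$
d_s=\frac1N\sum_{\omega^N=1}F(\omega)R_s(\omega).
$$

On the unit circle $|R_s|\le n$, so discarding the terms with $\omega\notin\Omega_a$ changes the right side by at most $\frac18$. Replacing $P_G$ by $\widehat P$ in the remaining terms changes it by at most $(8n)^{19/a}\eta_a=\frac18$. Rounding therefore gives $d_s$. $\square$

**Theorem 3.3.** *Suppose $G$ is known to have maximum degree at most $\Delta$, where $1\le\Delta\le n$. Then $d_G$ can be recovered with probability at least $1-\delta$ using*

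$$
\exp\left\{O\left(\log\frac nq+\Big(\frac{p\Delta}{q}\Big)^{1/3}\log^{2/3}n\right)\right\}\log\frac1\delta
$$

*degree-sequence traces and time. The choice $\Delta=n$ covers every graph.*

*Proof.* From a degree-sequence trace $t$, compute

$$
Y(\theta):=\frac1q\sum_\ell t_\ell\,\psi(\theta)^\ell=\sum_{v\in V(G)}\frac{Z_v}{q}\prod_{w\in N(v)}\psi(\theta)^{Z_w}.
$$

Put $B=p\Delta/q$. Independence, Lemma 2.1 and the triangle inequality in $L^2$ give

$$
\mathbb EY(\theta)=P_G(e^{i\theta}),\qquad \mathbb E|Y(\theta)|^2\le n^2q^{-1}e^{B\theta^2}.
$$

Let $L=\log(n/q)+B^{1/3}\log^{2/3}n$ and $a=\min\{1,(\log n/B)^{1/3}\}$. Then $a^2B\le L$ and $(\log n)/a\le L$. Hence $N$, $1/\eta_a$, and the second moments for $|\theta|\le a$ are all $e^{O(L)}$. Apply Lemma 2.2 at each point of $\Omega_a$, with accuracy $\eta_a$ and failure probability $\delta/N$. A union bound and Proposition 3.2 finish the proof. $\square$

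## 4 Degree Sequence Reconstruction: Joint Statistics

We now use the edges of each trace as well as its degrees. We first estimate symmetric polynomials of the degrees and convert them into values of $P_G$. We then show how to choose the parameters from the traces, and finally evaluate the resulting bound.

### 4.1 From Traces to Symmetric Polynomials

Fix $k$ and $\gamma$. For $U\subseteq V(G)$, write

$$
h_U(w):=|N(w)\cap U|,\qquad b_U(w):=h_U(w)-\gamma|U|.
$$

Double counting gives

$$
\sum_{v\in U}\deg v=\sum_{w\in V(G)}h_U(w)=\gamma|U|n+\sum_{w\in V(G)}b_U(w). \tag{3}
$$

For real $\varphi$, let $\sigma_j(\varphi)$ be the $j$th elementary symmetric polynomial of the $n$ numbers $e^{i\varphi\deg v}$:

$$
\sigma_j(\varphi):=\sum_{U\subseteq V(G),\ |U|=j}\exp\Big\{i\varphi\sum_{v\in U}\deg v\Big\}.
$$

Given a subgraph trace $H$, define

$$
Y_j(\varphi):=\frac{e^{i\varphi\gamma jn}}{q^j}\sum_{\substack{U\subseteq V(H)\\|U|=j}}\ \prod_{w\in U}e^{i\varphi b_U(w)}\prod_{w\in V(H)\setminus U}\psi\big(\varphi\, b_U(w)\big). \tag{4}
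$$

Because $H$ is induced, $h_U(w)$ is the same in $H$ as in $G$ whenever $U\cup\{w\}\subseteq V(H)$. Thus (4) depends only on the unlabeled graph $H$. It can be evaluated in time $n^{j+O(1)}$.

**Proposition 4.1.** *For $1\le j\le k$,*

$$
\mathbb EY_j(\varphi)=\sigma_j(\varphi),\qquad\mathbb E|Y_j(\varphi)|^2\le\Big(\frac nq\Big)^{2k}\exp\Big\{\frac pq\,\varphi^2\,W_{k,\gamma}(G)\Big\}.
$$

*Proof.* We have $Y_j(\varphi)=\sum_UX_U$, summed over all $j$-subsets of $V(G)$, where

$$
X_U:=e^{i\varphi\gamma jn}\prod_{w\in U}\frac{Z_w}{q}e^{i\varphi b_U(w)}\prod_{w\in V(G)\setminus U}\psi\big(\varphi\, b_U(w)\big)^{Z_w}.
$$

For fixed $U$ the numbers $b_U(w)$ are deterministic, so the factors indexed by $w$ are independent. Each has mean $e^{i\varphi b_U(w)}$: directly for $w\in U$, and by Lemma 2.1 otherwise. By (3), $\mathbb EX_U=\exp\{i\varphi\sum_{v\in U}\deg v\}$. This proves the first claim.

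The same independence gives

$$
\mathbb E|X_U|^2\le q^{-j}\exp\Big\{\frac pq\varphi^2\sum_{w\notin U}b_U(w)^2\Big\}\le q^{-j}\exp\Big\{\frac pq\varphi^2W_{k,\gamma}(G)\Big\}.
$$

There are at most $n^j$ sets $U$, so the triangle inequality in $L^2$ gives the second claim. $\square$

The power sums of the numbers $e^{i\varphi\deg v}$ are $\pi_j:=P_G(e^{ij\varphi})$. Writing $\sigma_j=\sigma_j(\varphi)$, Newton's identities state that

$$
\pi_j=\sum_{\ell=1}^{j-1}(-1)^{\ell-1}\sigma_\ell\,\pi_{j-\ell}+(-1)^{j-1}j\,\sigma_j. \tag{5}
$$

We need to know how this recursion propagates errors.

**Proposition 4.2.** *Suppose $|\hat\sigma_j-\sigma_j|\le\eta\le1$ for $1\le j\le k$. Compute $\hat\pi_1,\dots,\hat\pi_k$ recursively from (5), using $\hat\sigma$ in place of $\sigma$. Then $|\hat\pi_j-\pi_j|\le(8n)^j\eta$ for all $j\le k$.*

*Proof.* Let $\epsilon_j=|\hat\pi_j-\pi_j|$. Since $|\hat\sigma_\ell|\le2n^\ell$ and $|\pi_\ell|\le n$, subtracting the two recursions gives

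$$
\epsilon_j\le\sum_{\ell=1}^{j-1}\big(2n^\ell\epsilon_{j-\ell}+n\eta\big)+j\eta\le2\sum_{\ell=1}^{j-1}n^\ell\epsilon_{j-\ell}+2jn\eta .
$$

By induction, the first term on the right is at most $2(8n)^j\eta\sum_{\ell\ge1}8^{-\ell}=\frac27(8n)^j\eta$. Since $j\le8^{j-1}$, the second is at most $\frac14(8n)^j\eta$. $\square$

Combining these steps gives an algorithm for the case where an upper bound $W$ on $W_{k,\gamma}(G)$ is available.

> **Algorithm 2** (JointReconstruct$(k,\gamma,W,\delta)$).
> 1. Set $B=pW/(qk^2)$ and $a=\min\{1,(\log n/B)^{1/3}\}$, with $a=1$ if $B=0$. Set $\eta=(8n)^{-k}\eta_a$.
> 2. For each $e^{i\theta}\in\Omega_a$, with $|\theta|\le a$, and each $j\le k$, estimate $\sigma_j(\theta/k)$ from copies of $Y_j(\theta/k)$. Use Lemma 2.2 with $M=(n/q)^{2k}e^{a^2B}$, accuracy $\eta$, and failure probability $\delta/(kN)$.
> 3. For each such $\theta$, compute $\hat\pi_k$ by (5) and set $\widehat P(e^{i\theta})=\hat\pi_k$.
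> 4. Return the output of Algorithm 1.

**Theorem 4.3.** *Let*

$$
L:=k\log\frac nq+\Big(\frac{pW}{qk^2}\Big)^{1/3}\log^{2/3}n .
$$

*Algorithm 2 uses $e^{O(L)}\log(1/\delta)$ subgraph traces and time. If $W\ge W_{k,\gamma}(G)$, it returns $d_G$ with probability at least $1-\delta$.*

*Proof.* Suppose $W\ge W_{k,\gamma}(G)$. For $|\theta|\le a$, Proposition 4.1 gives $\mathbb E|Y_j(\theta/k)|^2\le M$. By a union bound, all estimates in Step 2 are within $\eta$ with probability at least $1-\delta$. When $\varphi=\theta/k$, the $k$th power sum is $P_G(e^{i\theta})$. Proposition 4.2 therefore gives $|\widehat P-P_G|\le\eta_a$ on $\Omega_a$, and Proposition 3.2 shows that the output is $d_G$.

For the cost, the choice of $a$ ensures $a^2B\le L$ and $(\log n)/a\le L$. Consequently $M$, $1/\eta$ and $kN$ are all $e^{O(L)}$. So are the time $n^{k+O(1)}$ for one evaluation of (4) and the time taken by Algorithm 1. $\square$

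### 4.2 How Many Vertices Should We Read at Once?

The best choice of $k$ and $\gamma$ depends on $G$, but it can be learned from the traces. From now on $q$ is fixed.

**Lemma 4.4.** *Every trace $H$ satisfies $W_{k,\gamma}(H)\le W_{k,\gamma}(G)$. With probability at least $q^{k+1}/2$, it also satisfies $W_{k,\gamma}(H)\ge\frac q2W_{k,\gamma}(G)$.*

*Proof.* For $U\subseteq V(H)$, the sum in (1) for $H$ is obtained from the sum for $G$ by omitting nonnegative terms. This proves the first claim.

For the second, we may assume $W:=W_{k,\gamma}(G)>0$. Let $U$ attain the maximum in (1). It is retained with probability at least $q^k$. Conditioned on this event, $X=\sum_wZ_wb_U(w)^2$ lies in $[0,W]$ and has mean at least $qW$. Hence

$$
qW\le W\cdot\Pr[X\ge qW/2]+qW/2,
$$

so the conditional probability that $X\ge qW/2$ is at least $q/2$. $\square$

**Theorem 4.5.** *There is an algorithm which, given $n,q,\delta$, recovers $d_G$ for every $n$-vertex graph $G$ with probability at least $1-\delta$. It always uses at most $\exp\{O(\Lambda(G))\}\log(1/\delta)$ subgraph traces and time.*

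*Proof.* Write $C(k,W)=k\log n+(W/k^2)^{1/3}\log^{2/3}n$. Since $W_{1,0}(G)$ is the maximum degree, $\Lambda(G)\le C(1,n)\le n\log n$. So the minimum in (2) is attained at a pair $(k^*,\gamma^*)$ with $k^*\le n$.

The algorithm proceeds in stages $k=1,2,\dots$. At stage $k$ it draws $\lceil2q^{-k-1}\log(4n^2/\delta)\rceil$ traces. For each $\gamma\in\Gamma$ it computes

$$
\overline W_{k,\gamma}:=\frac2q\max_HW_{k,\gamma}(H),
$$

where the maximum is over these traces. Let $\overline C_k$ be the minimum of $C(k',\overline W_{k',\gamma})$ over $k'\le k$ and $\gamma\in\Gamma$. The algorithm stops at the first $k$ for which $k=n$ or $(k+1)\log n\ge\overline C_k$. It then runs Algorithm 2 on fresh traces, with a minimizing triple $(k',\gamma,\overline W_{k',\gamma})$ and failure probability $\delta/2$.

*Correctness.* By Lemma 4.4, each computed value satisfies $\overline W_{k,\gamma}\ge W_{k,\gamma}(G)$ except with probability at most $\delta/(4n^2)$. There are at most $2n^2$ pairs $(k,\gamma)$. Together with Theorem 4.3, this bounds the total failure probability by $\delta$.

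*Cost.* Let $k$ be the last stage. We claim that

$$
k\log n\le\overline C_k\le(2/q)^{1/3}\Lambda(G). \tag{6}
$$

Candidates from stage $k$ cost at least $k\log n$. So do all earlier candidates, since the algorithm did not stop at stage $k-1$. This proves the left inequality.

If $k^*\le k$, the right inequality follows from $\overline W_{k^*,\gamma^*}\le\frac2qW_{k^*,\gamma^*}(G)$. If $k^*>k$, then $k<n$, and the stopping rule gives $\overline C_k\le(k+1)\log n\le k^*\log n\le\Lambda(G)$.

The stages together cost $(n/q)^{O(k)}\log(1/\delta)$, and the final call costs $e^{O(\overline C_k)}\log(1/\delta)$. The theorem now follows from (6). $\square$

### 4.3 Which Graphs Need Fewer Traces?

#### 4.3.1 Upper Bounds

A graph is *$D$-degenerate* if every subgraph has a vertex of degree at most $D$. It is *$K_{s,t}$-free* if no $s$ vertices have $t$ common neighbors.

**Proposition 4.6.** *Let $G$ have $m$ edges, maximum degree $\Delta$, and adjacency matrix $A$. For all $k\ge1$:*

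1. *$W_{k,0}(G)\le2km$.*
2. *$W_{k,\gamma}(G)\le k\Vert A-\gamma J\Vert^2$.*
3. *If $G$ is $D$-degenerate, then $W_{k,0}(G)\le\min\{2D^2n+2Dk^2,\ 4D\Delta k\}$.*
4. *If $G$ is $K_{s,t}$-free with $s\ge2$, then $W_{k,0}(G)\le s^2n+e^2k^2t^{2/s}n^{1-2/s}$.*

*Proof.* Fix $U$ with $|U|\le k$, and write $h=h_U$.

(1) We have $h(w)\le k$ and $\sum_wh(w)\le2m$.

(2) The vector $(b_U(w))_w$ equals $(A-\gamma J)\mathbf 1_U$, and $\Vert\mathbf 1_U\Vert_2^2\le k$.

(3) By repeatedly removing a vertex of minimum degree, orient the edges so that every out-degree is at most $D$. Write $h=h^++h^-$, where $h^+(w)$ and $h^-(w)$ count the out-neighbors and in-neighbors of $w$ in $U$. Then $h^+(w)\le D$ and $\sum_wh^+(w)\le\min\{Dn,k\Delta\}$. Also $h^-(w)\le\min\{k,\Delta\}$ and $\sum_wh^-(w)\le Dk$. Using $h^2\le2(h^+)^2+2(h^-)^2$, we obtain

$$
\sum_wh(w)^2\le2D\min\{Dn,k\Delta\}+2Dk\min\{k,\Delta\},
$$

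which gives both bounds.

(4) Count common neighbors of the $s$-subsets of $U$, as in the Kővári–Sós–Turán argument:

$$
\sum_w\binom{h(w)}s\le t\binom ks\le t\Big(\frac{ek}s\Big)^s .
$$

Since $\binom hs\ge(h/s)^s$ for $h\ge s$, it follows that $\sum_{w:h(w)\ge s}h(w)^s\le t(ek)^s$. Hölder's inequality then gives

$$
\sum_{w:h(w)\ge s}h(w)^2\le n^{1-2/s}t^{2/s}(ek)^2 .
$$

The remaining vertices contribute at most $s^2n$. $\square$

**Corollary 4.7.** *Up to a constant factor and an additive $O(\log n)$, the exponent $\Lambda(G)$ in Theorem 4.5 is at most each of the following:*

1. *$\Delta^{1/3}\log^{2/3}n$ and $m^{1/4}\log^{3/4}n$, for every graph;*
2. *$\Vert A-\gamma J\Vert^{1/2}\log^{3/4}n$, for every graph and every $\gamma\in\Gamma$;*
3. *$(D^2n)^{1/5}\log^{4/5}n$ and $(D\Delta)^{1/4}\log^{3/4}n$, if $G$ is $D$-degenerate;*
4. *$(s^2n)^{1/5}\log^{4/5}n+n^{1/3}(t/n)^{2/(3s)}\log^{2/3}n$, if $G$ is $K_{s,t}$-free and $s\ge2$.*

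*Proof.* The bound in terms of $\Delta$ in (1) is the choice $k=1$, $\gamma=0$. For the others, suppose that $W_{k,\gamma}(G)\le\alpha_0+\alpha_1k+\alpha_2k^2$ for all $k$, and choose

$$
k=\left\lceil\max\big\{1,\ (\alpha_0/\log n)^{1/5},\ (\alpha_1/\log n)^{1/4}\big\}\right\rceil .
$$

Both $\alpha_0/k^2$ and $\alpha_1/k$ are then at most $k^3\log n$. Hence

$$
\Lambda(G)\le3k\log n+\alpha_2^{1/3}\log^{2/3}n=O\big(\log n+\alpha_0^{1/5}\log^{4/5}n+\alpha_1^{1/4}\log^{3/4}n+\alpha_2^{1/3}\log^{2/3}n\big).
$$

Now substitute the bounds of Proposition 4.6. In (3), the term $D^{1/3}\log^{2/3}n$ is absorbed by $(D^2n)^{1/5}\log^{4/5}n$. $\square$

Forests are $1$-degenerate and planar graphs are $5$-degenerate, so both need only $\exp\{O(n^{1/5}\log^{4/5}n)\}$ traces and time. Taking $s=2$ in (4) gives the same bound when all codegrees are at most $n^{3/5}$. More generally, the exponent is below $1/3$ whenever, for some fixed $s\ge2$ and $\epsilon>0$, no $s$ vertices have $n^{1-\epsilon}$ common neighbors.

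#### 4.3.2 Lower Bound for Single Vertices

The rejection sampler of [GGY26] turns a trace $t$ into a single symbol. It outputs $\ell$ with probability $t_\ell/n$, and outputs $\perp$ otherwise. No decoder for these symbols can match Theorem 4.5.

**Theorem 4.8.** *For every sufficiently large prime $n\equiv1\pmod4$, there are $n$-vertex graphs $G_1,G_2$ with different degree sequences such that:*

1. *distinguishing them with probability $2/3$ from the outputs of the rejection sampler requires $\exp\{\Omega(n^{1/3}/\log^{2/3}n)\}$ traces;*
2. *$\Lambda(G_1)$ and $\Lambda(G_2)$ are $O(n^{1/4}\log^{3/4}n)$.*

The exponent $1/3$ is known to be optimal for general binomial mixtures (see [KMMP20]). The point here is that hard mixtures arise from graphs on which joint statistics do better. The proof is in Appendix A.

## 5 Conclusion

The degree sequence of any graph can be recovered with $\exp\{\tilde O(n^{1/3})\}$ traces and time, so the best known trace bound no longer requires exhaustive search. Reading many vertices jointly lowers the exponent to $1/5$ for graphs of bounded degeneracy and to $1/4$ for dense graphs with optimal spectral expansion. A single algorithm attains all of these bounds.

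**Open Problems:** The main remaining question is whether $\exp\{n^{1/3-c}\}$ traces suffice for every graph. Our bound gives no such gain when many vertices share most of their neighborhoods. For instance, $W_{k,\gamma}(K_{n/2,n/2})\ge nk^2/4$ for all $\gamma$ and all $k\le n/2$. Differences of degrees of such vertices have little noise, so the shift-invariant statistics of [BVW26] may complement our method. It would also be interesting to determine the optimal exponent for forests, and to decide whether the bounds of Section 4 can be achieved from degree-sequence traces alone.

## A Proof of Theorem 4.8

Let $c=c(q)\in(0,1]$ be a small constant, and set

$$
r=\lfloor c\,n^{1/3}/\log^{2/3}n\rfloor,\qquad L=\lceil5r^2\log r\rceil,\qquad M=(n-1)/2 .
$$

For large $n$ we have $L=O(n^{2/3})$ and $L^2/r\le36c^3n$.

**Matching moments.** We use the usual pigeonhole argument for the Prouhet–Tarry–Escott problem, which also appears in [GGY26]. As $S$ ranges over subsets of $\{1,\dots,L\}$, the vector $(\sum_{\ell\in S}\ell^j)_{j=0}^{r-1}$ takes at most $(2L)^{r^2}$ values. For large $r$ this is less than $2^L$. So two distinct sets $S_1,S_2$ have the same vector. In particular $|S_1|=|S_2|$, and the nonzero polynomial

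$$
u(z):=\sum_{\ell\in S_1}z^\ell-\sum_{\ell\in S_2}z^\ell
$$

vanishes to order at least $r$ at $z=1$.

**The graphs.** We start from the Paley graph on $n$ vertices. It is $M$-regular, any two vertices have at most $(n-1)/4$ common neighbors, and its nontrivial eigenvalues are $(-1\pm\sqrt n)/2$. With $\gamma=M/n\in\Gamma$, it therefore satisfies $\Vert A-\gamma J\Vert\le\sqrt n$.

Mark $2L$ distinct vertices $x_1,y_1,\dots,x_L,y_L$. To build $G_\nu$ for $\nu\in\{1,2\}$, go through the elements $\ell\in S_\nu$. For each, choose $\ell$ unmarked vertices $w$ adjacent to $y_\ell$ but not to $x_\ell$, and replace each edge $y_\ell w$ by $x_\ell w$.

There are at least $(n-1)/4-2L\ge n/5$ candidates for $w$. At most $L^2$ choices are made in total, so at any time at most $n/10$ vertices have been chosen $10L^2/n$ or more times. We can avoid these vertices, since $n/10\ge L$. Every vertex is then chosen at most $10L^2/n+1$ times.

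The adjacency matrix changes only between marked and unmarked vertices. This block of the change has absolute row sums at most $L$ and absolute column sums at most $2(10L^2/n+1)$. Its spectral norm is at most the geometric mean of these two bounds, which is $O(\sqrt n)$. Hence both graphs satisfy $\Vert A-\gamma J\Vert=O(\sqrt n)$, and Corollary 4.7 proves part (2).

In $G_\nu$, the vertices $x_\ell$ and $y_\ell$ have degrees $M+\ell$ and $M-\ell$ for $\ell\in S_\nu$. All other degrees equal $M$. Therefore

$$
P_{G_1}(z)-P_{G_2}(z)=z^{M-L}g(z),\qquad g(z):=z^L\big(u(z)+u(1/z)\big).
$$

The polynomial $g$ is nonzero, so the degree sequences differ. It has degree at most $2L$, has at most $2L$ nonzero coefficients, each equal to $\pm1$, and vanishes to order at least $r$ at $1$.

**The sampler.** On the closed unit disk, $|g|\le2L$ and $|g^{(r)}|\le(2L)^{r+1}$. Taylor's theorem along the segment from $1$ to $z$ gives

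$$
|g(z)|\le2L\left(\frac{2eL|z-1|}{r}\right)^r\qquad(|z|\le1).
$$

Let $z=p+qy$ with $|y|=1$, so that $|z|^2=1-\frac pq|z-1|^2$. If $|z-1|\le r/(2e^2L)$, the last display gives $|g(z)|\le2Le^{-r}$. Otherwise, using $M-L\ge n/3$,

$$
|z|^{M-L}\le\exp\left\{-\frac{p\,n\,r^2}{24e^4qL^2}\right\}\le e^{-r},
$$

where the final step holds for small $c$ because $L^2/r\le36c^3n$. In both cases,

$$
|P_{G_1}(p+qy)-P_{G_2}(p+qy)|\le2Le^{-r}.
$$

For any graph $G$ we have $\sum_\ell\mathbb E[t_\ell]\,y^\ell=qP_G(p+qy)$. By Cauchy's coefficient estimate, each $\mathbb E[t_\ell]$ therefore differs between $G_1$ and $G_2$ by at most $2Le^{-r}$.

The sampler outputs $\ell$ with probability $\mathbb E[t_\ell]/n$ and $\perp$ with probability $p$. Its two output distributions are thus within total variation distance $Le^{-r}$. Success probability $2/3$ requires total variation distance at least $1/3$ between the product distributions. So at least

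$$
\frac{e^r}{3L}=\exp\{\Omega(n^{1/3}/\log^{2/3}n)\}
$$

traces are needed, which proves part (1). $\square$
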